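# Rough kernels and the boundary shortcut in geodesic distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embedding followed by Isomap recovers latent distances when the underlying kernel is smooth and radial. Many standard kernels have a cusp on the diagonal, and their feature manifolds contain no nonconstant path of finite length. We ask what geodesic distance measures in this case. As the embedding dimension grows, it converges after rescaling to a metric which is not latent distance. Lengths are weighted by a power of the sampling density, and travel along the boundary of the latent space is cheaper by a universal factor. For the latent distance network model in the plane, the power is $1/6$ and the factor is $\sqrt3/2$. For every density, the limit fails to embed isometrically in Hilbert space. We identify a critical neighbourhood radius below which Isomap estimates this distorted metric, and above which it estimates latent distance.

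## 1 Introduction

Suppose a symmetric $n\times n$ matrix $\mathbf A$ is related to unobserved points $Z_1,\dots,Z_n\in\mathcal Z\subset\mathbb R^d$ by
$$\mathbf A^{ij}=f(Z_i,Z_j)+\mathbf E^{ij},\tag{1}$$
where $f$ is an unknown kernel and $\mathbf E$ is noise. Whiteley, Gray and Rubin-Delanchy [1] explained why spectral embedding of $\mathbf A$, followed by Isomap [2], can recover the $Z_i$. The embedded points lie near $\mathcal M=\phi(\mathcal Z)$, where $\phi$ is the feature map of $f$. If $f$ is radial, positive definite and $C^2$, then geodesic distance in $\mathcal M$ is proportional to geodesic distance in $\mathcal Z$, however the $Z_i$ are distributed.

The $C^2$ condition excludes the latent distance model of Hoff, Raftery and Handcock [3], the exponential kernel $e^{-|x-y|}$, and Matérn kernels of smoothness below one. For these kernels, geodesic distance between distinct points of $\mathcal M$ is infinite. A user of the method never sees this, because the embedding has finite dimension $p$, and the truncated manifold $\mathcal M_p$ is $C^1$. *What does geodesic distance in $\mathcal M_p$ measure when $p$ is large?*

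**Contribution and precursors.** For a cusp of order $|x-y|^\alpha$, $0<\alpha<2$, we find the rescaled limit of this distance (Theorem 1). It has a shortcut along $\partial\mathcal Z$, whose size we compute exactly when $d+\alpha\le4$ (Proposition 1). No choice of density makes the limit Euclidean (Proposition 2). We then show that the neighbourhood radius decides whether Isomap, applied to noisy data, sees the distortion (Theorem 2). Neither positive definiteness nor an eigengap is assumed.

The geodesic results of [1, 4] concern differentiable feature maps, and those of [5] concern a smooth manifold in fixed dimension. For Hölder kernels, [6] bounds the Hausdorff dimension of $\mathcal M$. Estimation of the truncated feature map is studied in [7, 8], and [8] also considers how it changes under reweighting.

The closest idea is due to Donoho and Grimes [9]. They renormalised infinite geodesic distances on image manifolds by smoothing, and obtained Euclidean limits in several models. Rescaled metrics induced by eigenfunction embeddings of closed manifolds go back to [10]. The density factor below has the same origin as Widom's eigenvalue asymptotics [11] and the leverage-score asymptotics of Pauwels, Bach and Vert [12], whose result does not cover boundary points. It is known from constructed examples that a thin layer can alter a limit of Riemannian distances [13]. Our main finding is that spectral truncation itself creates such a layer, even for uniform points in a disc.

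## 2 The two steps and what they estimate

### 2.1 Spectral embedding, as estimating $\phi_p(Z_i)$

The spectral embedding $\hat X_1,\dots,\hat X_n\in\mathbb R^p$ consists of the rows of $\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$. Here $\hat{\mathbf S}$ holds the $p$ eigenvalues of $\mathbf A$ of largest magnitude, and $\hat{\mathbf U}$ holds corresponding orthonormal eigenvectors.

Let $\rho$ be the density of the $Z_i$, and let $T$ be the integral operator with kernel $f$ on $L^2(\rho)$. Write $\lambda_k$ for its nonzero eigenvalues, ordered by decreasing magnitude, and $u_k$ for orthonormal eigenfunctions. Put
$$\phi(x)=\big(|\lambda_k|^{1/2}u_k(x)\big)_{k\ge1}.$$
Let $\phi_p$ consist of the first $p$ coordinates, and let $\mathcal M_p=\phi_p(\mathcal Z)$. We write $D_p(x,y)$ for the geodesic distance in $\mathcal M_p$ between $\phi_p(x)$ and $\phi_p(y)$, and $D_{\mathcal Z}$ for geodesic distance in $\mathcal Z$.

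### 2.2 Isomap, as estimating geodesic distance

Isomap joins $i$ and $j$ by an edge of weight $\|\hat X_i-\hat X_j\|$ whenever this weight is at most $\epsilon$. It computes the matrix $\hat{\mathbf D}$ of shortest-path distances and passes it to multidimensional scaling. For small $\epsilon$, we expect $\hat{\mathbf D}^{ij}\approx D_p(Z_i,Z_j)$.

The following heuristic explains the form of the results. Suppose the kernel has Fourier transform about $|\xi|^{-d-\alpha}$. Near an interior point $x$, keeping eigenvalues above $\tau$ keeps frequencies up to $R=(\rho(x)/\tau)^{1/(d+\alpha)}$. The induced metric tensor is proportional to $R^{2-\alpha}$, so it depends on $\rho$.

Within distance of order $1/R$ of the boundary, the eigenfunctions are no longer plane waves. On the boundary itself, hard thresholding of the spectrum turns out to act as *soft* thresholding of the Fourier transform, which shortens tangential lengths. The layer becomes arbitrarily thin, but a shortest path can still run along it.

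## 3 Theory

### 3.1 Setup and assumptions

We use the Fourier transform $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$, and split vectors as $\xi=(\xi',\xi_d)$.

**Assumption 1.** $d\ge2$, $\mathcal Z$ is the closure of a bounded connected open set with $C^2$ boundary, and $\rho$ is a strictly positive Lipschitz probability density on $\mathcal Z$.

**Assumption 2.** On $\mathcal Z\times\mathcal Z$ we have $f(x,y)=g(x-y)$, where $g$ is the inverse Fourier transform of a bounded, real, even function $\sigma$. For some $\alpha\in(0,2)$ and $c>0$,
$$|\xi|^{d+\alpha}\sigma(\xi)\to c\qquad\text{as }|\xi|\to\infty.$$
The map $x\mapsto f(x,\cdot)$ is injective.

Both assumptions hold throughout. Set
$$s=\frac{d+\alpha}2,\qquad \gamma=\frac{2-\alpha}{2(d+\alpha)},\qquad V=\frac{\operatorname{vol}\{|\xi|\le1\}}{(2\pi)^d},\qquad c_\alpha=\frac{2c}{(2\pi)^d}\int\frac{1-\cos\xi_1}{|\xi|^{2s}}\,d\xi .$$

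Lemma 2 shows that $\phi$ is a homeomorphism and that $\|\phi(x)-\phi(y)\|^2\sim c_\alpha|x-y|^\alpha$ as $|x-y|\to0$. If a path of finite length in $\mathcal M$ is cut into $N$ equal pieces, its latent end-points are therefore $O(N^{1-2/\alpha})$ apart. Every such path is thus constant.

### 3.2 Geodesic distance in $\mathcal M_p$

The boundary layer is described by a problem on the half-line. For $m>0$, let $K_m$ be the function on $\mathbb R$ with Fourier transform $S_m(k)=(k^2+m^2)^{-s}$. Let $W_m$ be the operator on $L^2(0,\infty)$ with kernel $K_m(x-y)$. For $t\ge0$, define
$$Q_m(t)=\big\|1_{[1,\infty)}(W_m)\,W_m^{-1/2}K_m(\cdot-t)\big\|^2 .$$
This is the diagonal of the kernel of $W_m$ after the spectrum below $1$ has been removed. Put
$$q(t)=\frac{2-\alpha}{V}\int_{\mathbb R^{d-1}}\xi_1^2\,Q_{|\xi'|}(t)\,\frac{d\xi'}{(2\pi)^{d-1}},\qquad \kappa=\inf_{t\ge0}q(t).$$
The constant $\kappa$ depends only on $d$ and $\alpha$. Finally, define
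$$D_*(x,y)=\inf_\eta\left\{\int_{\{\eta\notin\partial\mathcal Z\}}\rho(\eta)^\gamma|\dot\eta|+\sqrt\kappa\int_{\{\eta\in\partial\mathcal Z\}}\rho(\eta)^\gamma|\dot\eta|\right\},\tag{2}$$
where $\eta:[0,1]\to\mathcal Z$ ranges over Lipschitz paths from $x$ to $y$.

**Theorem 1.** *We have $0<\kappa<1$. As $p\to\infty$, uniformly on $\mathcal Z\times\mathcal Z$,*
$$p^{-(2-\alpha)/(2d)}D_p\to C_*D_*,\qquad C_*^2=\frac{cV}{2-\alpha}\Big(V\int_{\mathcal Z}\rho^{d/(d+\alpha)}\Big)^{-(2-\alpha)/d}.$$

**Proposition 1.** *For all $d$ and $\alpha$,*
$$\kappa\le q(0)=\frac{d+\alpha}{d+2}.$$
*If $d+\alpha\le4$, then $\kappa=(d+\alpha)/(d+2)$.*

Both are proved in the appendix. The exact value covers every $\alpha$ in the plane, and $\alpha\le1$ in three dimensions. One might hope to undo the distortion by changing the density, or to absorb it into a transformation of the latent positions. Neither is possible.

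**Proposition 2.** *The metric $D_*$ is not proportional to $D_{\mathcal Z}$, and $(\mathcal Z,D_*)$ does not embed isometrically in any Hilbert space.*

*Proof.* Let $D_\circ$ be (2) with $\kappa$ replaced by $1$. It agrees with $D_*$ near each interior point. As $y\to x$ along the boundary,
$$D_\circ(x,y)\sim\rho(x)^\gamma|x-y|,\qquad D_*(x,y)\le(\sqrt\kappa+o(1))\,\rho(x)^\gamma|x-y|.$$
Hence $D_*\ne D_\circ$. If $D_*=CD_{\mathcal Z}$, then $\rho^\gamma\equiv C$ and $D_*=D_\circ$, a contradiction.

Suppose there is an isometric embedding in Hilbert space. Its image is convex, since $(\mathcal Z,D_*)$ is a compact length space. By invariance of domain, the image has affine dimension $d$, and its relative interior is the image of the interior of $\mathcal Z$. Any two interior points are therefore joined by a $D_*$-shortest path which avoids the boundary. So $D_*=D_\circ$ in the interior, and everywhere by continuity. This is again a contradiction. ∎

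### 3.3 Shortest paths on the neighbourhood graph

In (1), let the $Z_i$ be i.i.d. with density $\rho$. Let $\mathbf E$ be symmetric with entries bounded by a constant. Given the $Z_i$, let its entries above the diagonal be independent and centred. This includes adjacency matrices of graphs with edge probabilities $f(Z_i,Z_j)$.

**Theorem 2.** *Let $n\to\infty$, $p\to\infty$ and $\epsilon\to0$, with $p^8\epsilon^{-2}=o(n^{\alpha/(3d)})$. The following limits hold in probability.*

*(i) If $\epsilon\,p^{\alpha/(2d)}\to0$, then*
$$\max_{i,j}\big|p^{-(2-\alpha)/(2d)}\hat{\mathbf D}^{ij}-C_*D_*(Z_i,Z_j)\big|\to0 .$$

*(ii) If $\epsilon\,p^{\alpha/(2d)}\to\infty$, then*
$$\max_{i,j}\big|\epsilon^{2/\alpha-1}\hat{\mathbf D}^{ij}-c_\alpha^{1/\alpha}D_{\mathcal Z}(Z_i,Z_j)\big|\to0 .$$

The proof is in the appendix. In case (i), Isomap estimates geodesic distance in $\mathcal M_p$ accurately, and for that reason misses latent distance. In case (ii), its edges jump across the fine folds of $\mathcal M_p$. It then effectively counts hops of a fixed latent length, as in [14], and recovers latent distance up to scale.

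## 4 Example: the latent distance network model

Let $f(x,y)=h(|x-y|)$, where $h$ is smooth and strictly decreasing on $[0,\infty)$ and $h'(0)<0$. The model of [3] has $h(r)=(1+e^{r-\theta})^{-1}$.

Assumption 2 holds with $\alpha=1$. To see this, choose a finite sum $\sum_{l\ge1}b_le^{-lr}$ matching the Taylor expansion of $h$ at $0$ to order $d+2$. After a smooth cut-off outside $\mathcal Z-\mathcal Z$, the remainder lies in $C_c^{d+2}(\mathbb R^d)$ and has Fourier transform $O(|\xi|^{-d-2})$. The transform of $e^{-l|x|}$ is $C_d\,l(l^2+|\xi|^2)^{-(d+1)/2}$, and $\sum lb_l=-h'(0)>0$.

For $d=2$ we obtain $\gamma=1/6$, $\sqrt\kappa=\sqrt3/2$, and a critical radius of order $p^{-1/4}$, whatever the function $h$. For the uniform distribution on the unit disc, boundary points at angle $\vartheta\in[0,\pi]$ satisfy
$$D_*=\rho^{1/6}\min\Big\{\tfrac{\sqrt3}2\,\vartheta,\ 2\sin\tfrac\vartheta2\Big\}.$$
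The arc and the chord give the upper bound. For the lower bound, the right side is increasing and concave, hence subadditive, and it bounds from below the cost of boundary travel and of each interior excursion. Up to an angle of about $105^\circ$, the limiting geodesic follows the circle rather than the chord.

## 5 Conclusion

For a rough kernel, geodesic distance in a spectral embedding is governed by the last coordinates retained. These depend on the sampling density and on the boundary, and their influence survives as $p\to\infty$. Isomap can still recover latent distance, provided its radius is well above $p^{-\alpha/(2d)}$.

The results have limitations. For $d+\alpha>4$ we prove only $0<\kappa\le(d+\alpha)/(d+2)$, although we expect equality. We give no rate of convergence in $p$, and the growth condition in Theorem 2 is not optimised. Sparse graphs, domains with corners and radii of exactly critical order are not treated.

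## A Proofs

Multiplying $\mathbf A$ by a constant, we assume $c=1$. We extend $\rho$ by zero, and extend $u_k$ by $u_k=\lambda_k^{-1}g*(\rho u_k)$. Since $d+2\alpha>2$, the function $(1+|\xi|)\sigma$ is square integrable, so $u_k\in C^1(\mathbb R^d)$.

For $\tau>0$, put $r_\tau=\tau^{-1/(2s)}$ and
$$\Delta_\tau(x,y)^2=\sum_{|\lambda_k|\ge\tau}|\lambda_k|\,(u_k(x)-u_k(y))^2,\qquad \mathbf H_\tau(x)=\sum_{|\lambda_k|\ge\tau}|\lambda_k|\,\nabla u_k(x)\nabla u_k(x)^\top.$$
Let $D^\tau$ be the Riemannian distance of $\mathbf H_\tau$ on $\mathcal Z$, so that $D^\tau\ge\Delta_\tau$. Let $\Delta_0(x,y)=\|\phi(x)-\phi(y)\|$.

We use one geometric fact, obtained by taking straight segments in charts which flatten the boundary.

**(G)** We have $D_{\mathcal Z}(x,y)\le C|x-y|$. As $|x-y|\to0$, the points are joined by a path in $\mathcal Z$ with velocity $y-x+o(|x-y|)$, uniformly.

### A.1 Supporting results and proof of Theorem 1

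A *zoom of depth* $t\in[0,\infty]$ is a sequence $(x_j,\tau_j)$ with $x_j\to x$ in $\mathcal Z$, $\tau_j\to0$, and
$$R_j\operatorname{dist}(x_j,\partial\mathcal Z)\to t,\qquad R_j=(\rho(x_j)/\tau_j)^{1/(2s)}.$$
Every sequence with $\tau_j\to0$ has a subsequence which is a zoom. If $x\in\partial\mathcal Z$, we choose coordinates in which the inward normal at $x$ is $e_d$. Put
$$U_{jk}(y)=\big(\rho(x_j)R_j^{-d}\big)^{1/2}u_k(x_j+y/R_j),$$
so that
$$|\lambda_k|^{1/2}u_k(x_j+y/R_j)=R_j^{-\alpha/2}\,|\lambda_k/\tau_j|^{1/2}\,U_{jk}(y).\tag{3}$$

We consider functionals $\Lambda_j\to\Lambda$ of two kinds. Either all are evaluation at $0$, or $\Lambda_j=\Lambda_{a_j,b_j}$ and $\Lambda=\Lambda_{a,b}$, where $a_j\to a$, $b_j\to b$ and
$$\Lambda_{a,b}U=\int_0^1a\cdot\nabla U(vb)\,dv .$$

For $t<\infty$, let $\psi_{\xi'}$ be the restriction to $(0,\infty)$ of the function with Fourier transform $\xi_d\mapsto e^{-it\xi_d}|\xi|^{-2s}\hat\Lambda(\xi)$. Define a measure $\nu$ on $(0,\infty)$ by
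$$\int F\,d\nu=\begin{cases}(2\pi)^{1-d}\displaystyle\int\big\|F(W_{|\xi'|})^{1/2}W_{|\xi'|}^{-1}\psi_{\xi'}\big\|^2d\xi',&t<\infty,\\[2mm](2\pi)^{-d}\displaystyle\int F(|\xi|^{-2s})\,|\hat\Lambda(\xi)|^2d\xi,&t=\infty.\end{cases}\tag{4}$$

**Lemma 1.** *Let $F\ge0$ be bounded and piecewise continuous, with compact support in $\mathbb R\setminus\{0\}$. Along a zoom,*
$$\sum_kF(\lambda_k/\tau_j)\,(\Lambda_jU_{jk})^2\to\int F\,d\nu<\infty .$$

*Proof.* Write $\mathrm{Op}$ for a Fourier multiplier. Put
$$\mathbb H=\{y_d>-t\},\qquad w_j(y)=\rho(x_j+y/R_j)/\rho(x_j),\qquad \sigma_j(\xi)=R_j^{2s}\sigma(R_j\xi).$$
The $w_j$ are uniformly bounded. They tend to $1$ locally uniformly in $\mathbb H$, and eventually vanish on any compact set outside $\overline{\mathbb H}$. Also $\sigma_j\to|\xi|^{-2s}$ pointwise, with $|\sigma_j|\le C|\xi|^{-2s}$.

A change of variables gives $\mathrm{Op}(\sigma_j)(w_jU_{jk})=(\lambda_k/\tau_j)U_{jk}$. Thus $T_j=w_j^{1/2}\mathrm{Op}(\sigma_j)w_j^{1/2}$, acting on $L^2(\mathbb R^d)$, has nonzero eigenvalues $\lambda_k/\tau_j$ and orthonormal eigenfunctions $w_j^{1/2}U_{jk}$.

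*The limit operator.* Define $W=1_{\mathbb H}\mathrm{Op}(|\xi|^{-2s})1_{\mathbb H}$ by Fourier transformation in $y'$, as a direct integral of bounded self-adjoint operators. For $t<\infty$, the fibres on $L^2(\mathbb H)$ are translates of $W_{|\xi'|}$. Dilations preserving $\mathbb H$ make $W$ unitarily equivalent to each of its positive multiples. By separability, $W$ has no nonzero eigenvalue.

Let $\mathcal L$ be the Laplacian in $y'$, and fix an integer $l\ge s$. We claim that $\mathcal L^lC_c^\infty(\mathbb H)$ is a core for $W$ on $L^2(\mathbb H)$. Functions whose tangential frequencies lie in a compact subset of $\{\xi'\ne0\}$ form a core, and each has the form $\mathcal L^lh$ with $h\in L^2(\mathbb H)$. Such an $h$ can be approximated from $C_c^\infty(\mathbb H)$ in the norm $\|h\|+\|\mathcal L^lh\|$. This norm controls the graph norm of $\mathcal L^lh$, because the fibres have norm at most $|\xi'|^{-2s}$. The claim follows.

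For $v$ in this core, dominated convergence gives
$$w_j^{-1/2}v\to v,\qquad T_j(w_j^{-1/2}v)=w_j^{1/2}\mathrm{Op}(\sigma_j)v\to Wv .$$
For $v$ compactly supported outside $\overline{\mathbb H}$, eventually $T_jv=0=Wv$. Hence $(T_j-i)^{-1}(W-i)v\to v$ on a core, and $T_j\to W$ in the strong resolvent sense. It follows that $G(T_j)\to G(W)$ strongly for every bounded, piecewise continuous $G$ whose jumps are not eigenvalues of $W$ [15, Theorems VIII.20 and VIII.24].

*The functionals.* Choose $\zeta_j\to\zeta$ in a fixed finite-dimensional subspace of $C_c^\infty(\mathbb H)$, so that $\zeta_j$ has the same moments as $\Lambda_j$ up to order $\lceil2s\rceil$. Then $|\hat\Lambda_j-\hat\zeta_j|\le C\min(|\xi|^{2s},1+|\xi|)$. By dominated convergence,
$$\Gamma_j:=\mathrm{Op}(\sigma_j)(\Lambda_j-\zeta_j)\to\Gamma:=\mathrm{Op}(|\xi|^{-2s})(\Lambda-\zeta)\quad\text{in }L^2 .$$
The eigenvalue equation gives
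$$\Lambda_jU_{jk}=\big\langle w_j^{-1/2}\zeta_j+(\tau_j/\lambda_k)\,w_j^{1/2}\Gamma_j,\ w_j^{1/2}U_{jk}\big\rangle .$$
The sum in the lemma therefore equals
$$\big\|F(T_j)^{1/2}w_j^{-1/2}\zeta_j+F(T_j)^{1/2}T_j^{-1}w_j^{1/2}\Gamma_j\big\|^2,$$
which tends to $\|F(W)^{1/2}\zeta+F(W)^{1/2}W^{-1}1_{\mathbb H}\Gamma\|^2$. In each fibre, $W\zeta+1_{\mathbb H}\Gamma=1_{\mathbb H}\mathrm{Op}(|\xi|^{-2s})\Lambda$. This identifies the limit as (4). ∎

Part (b) of the next lemma is a case of Widom's law [11].

**Lemma 2.** *(a) As $\tau\to0$, uniformly in $x\in\mathcal Z$,*
$$\sum_{|\lambda_k|<\tau}|\lambda_k|u_k(x)^2=O(r_\tau^{-\alpha}),\qquad\sum_{|\lambda_k|\ge\tau}|\lambda_k||\nabla u_k(x)|^2=O(r_\tau^{2-\alpha}).$$
*If the sums are restricted to negative eigenvalues, $O$ may be replaced by $o$.*

*(b) $\#\{k:|\lambda_k|\ge\tau\}\sim Vr_\tau^d\int\rho^{d/(2s)}$.*

*(c) $\Delta_0$ is continuous and positive off the diagonal, and $\Delta_0(x,y)^2\sim c_\alpha|x-y|^\alpha$ uniformly as $|x-y|\to0$.*

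*Proof.* (a) First restrict both sums to $\tau\le|\lambda_k|<2\tau$. The bounds hold along every zoom by (3) and Lemma 1, and hence uniformly. For negative eigenvalues the rescaled limits vanish, because $\nu$ lives on $(0,\infty)$. Now sum over dyadic windows. Both series are geometric, since $0<\alpha<2$.

(b) By Lemma 1, the function $r_\tau^{-d}\rho(x)\sum_{\tau\le|\lambda_k|<2\tau}u_k(x)^2$ is uniformly bounded. At interior points it tends to $V(1-2^{-d/(2s)})\rho(x)^{d/(2s)}$. Integrate, and sum over dyadic windows.

(c) By (a), $\phi$ is continuous and $\sum\lambda_ku_k(x)u_k(y)$ converges uniformly, necessarily to $f$. Assumption 2 then makes $\phi$ injective. Moreover,
$$\Delta_0(x,y)^2=2\{g(0)-g(x-y)\}+2\sum_{\lambda_k<0}|\lambda_k|(u_k(x)-u_k(y))^2 .$$
The first term is asymptotic to $c_\alpha|x-y|^\alpha$, by rescaling its Fourier integral. Split the second at $\tau=|x-y|^{2s}$. By (a) and (G), it is $o(|x-y|^\alpha)$. ∎

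**Lemma 3.** *Along a zoom, let $I(a,b)=\int_{[1,\infty)}\lambda\,d\nu(\lambda)$ for $\Lambda=\Lambda_{a,b}$, $a\ne0$. Then $I(a,b)>0$, and*
$$R_j^{\alpha-2}\,a^\top\mathbf H_{\tau_j}(x_j)\,a\to I(a,0)=\frac V{2-\alpha}\big\{q(t)|a'|^2+q_\perp(t)a_d^2\big\},\tag{5}$$
*where $q(t)$ and $q_\perp(t)$ are finite and $q(\infty)=q_\perp(\infty)=1$. If $y_j\in\mathcal Z$, $R_j(y_j-x_j)\to b$ and $(y_j-x_j)/|y_j-x_j|\to a$, then*
$$R_j^{\alpha-2}\,\Delta_{\tau_j}(x_j,y_j)^2/|x_j-y_j|^2\to I(a,b)<\infty.\tag{6}$$

*Proof.* Apply (3) and Lemma 1 with $F(\lambda)=|\lambda|1\{1\le|\lambda|<M\}$. By Lemma 2(a) and (G), the omitted eigenvalues contribute $O(M^{-(2-\alpha)/(2s)})$. Letting $M\to\infty$ gives both limits and their finiteness.

For $t=\infty$, the formula in (5) and positivity are immediate from (4). For $t<\infty$ and $b=0$, writing $m=|\xi'|$, we have
$$\psi_{\xi'}=-i(a'\cdot\xi')K_m(\cdot-t)-a_dK_m'(\cdot-t).$$
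Since $W_m$ is a real operator, there is no cross term in (4). This gives the formula in (5).

It remains to prove positivity for $t<\infty$. Write $\xi'=m\omega$ with $|\omega|=1$. Dilation of the half-line by $m$ turns $W_m$ into $m^{-2s}W_1$. It turns $\psi_{\xi'}$ into a positive multiple of $\tilde\psi_m$, the restriction of the function with transform $e^{-imtk}S_1(k)\,m^{-1}\hat\Lambda(m\omega,mk)$. As $m\to0$,
$$\tilde\psi_m\to-i(a'\cdot\omega)K_1-a_dK_1'\quad\text{in }L^2(0,\infty),$$
and this limit is nonzero for almost every $\omega$. As $W_1$ is positive and injective, $1_{[m^{2s},\infty)}(W_1)$ tends strongly to the identity. So the integrand defining $I(a,b)$ is positive for almost every $\omega$ and all sufficiently small $m$. ∎

By (5) and the subsequence property of zooms, the matrices
$$\mathbf G_\tau=\frac{2-\alpha}{V}\,r_\tau^{\alpha-2}\,\mathbf H_\tau$$
satisfy $C^{-1}\mathbf I\le\mathbf G_\tau\le C\mathbf I$ on $\mathcal Z$ for small $\tau$. Every depth $t$ occurs for some zoom, so $\kappa>0$. The identity for $q(0)$, proved independently in A.2, gives $\kappa<1$.

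**Lemma 4.** *If $\tau_j\to0$, $x_j\ne y_j$ and $\Delta_{\tau_j}(x_j,y_j)=o(r_{\tau_j}^{-\alpha/2})$, then*
$$\Delta_{\tau_j}(x_j,y_j)/D^{\tau_j}(x_j,y_j)\to1.$$
*In particular, $\Delta_\tau$ is positive off the diagonal for small $\tau$.*

*Proof.* Lemma 2(a) gives $\Delta_0(x_j,y_j)=O(r_{\tau_j}^{-\alpha/2})$, and then Lemma 2(c) gives $|x_j-y_j|=O(1/R_j)$. Passing to a subsequence, we may assume that (6) applies. Since $I(a,b)>0$, the hypothesis forces $b=0$.

Any sequence of points on the paths given by (G) is then a zoom of the same depth. By (5), these paths have $\mathbf H_{\tau_j}$-length asymptotic to $R_j^{1-\alpha/2}I(a,0)^{1/2}|x_j-y_j|$. By (6), so is $\Delta_{\tau_j}(x_j,y_j)$. ∎

**Proof of Theorem 1.** We first show that the Riemannian distance of $\mathbf G_\tau$ converges uniformly to $D_*$, that is,
$$r_\tau^{\alpha/2-1}D^\tau\to\big(V/(2-\alpha)\big)^{1/2}D_*.\tag{7}$$
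These distances are uniformly Lipschitz, so pointwise convergence suffices. Along a zoom, (5) reads
$$a^\top\mathbf G_{\tau_j}(x_j)\,a\to\rho(x)^{2\gamma}\big\{q(t)|a'|^2+q_\perp(t)a_d^2\big\}.\tag{8}$$

*Lower bound.* Take $\tau_j\to0$ and asymptotically minimising paths $\eta^j$ from $x$ to $y$, with constant Euclidean speed. The speeds are bounded. Along a subsequence, $\eta^j\to\eta$ uniformly and $\dot\eta^j\to\dot\eta$ weakly in $L^2$.

Let $\mathbf B(z)=\rho(z)^\gamma\mathbf I$ at interior points. At boundary points, let $\mathbf B(z)$ be $\sqrt\kappa\,\rho(z)^\gamma$ times the projection onto the tangent space. By (8), for each $v\in[0,1]$,
$$\max_{|a|=1}\Big(|\mathbf B(\eta_v)a|-\big(a^\top\mathbf G_{\tau_j}(\eta^j_v)a\big)^{1/2}\Big)_+\to0 .$$
By bounded convergence and weak lower semicontinuity, the lower limit of the lengths is at least $\int|\mathbf B(\eta)\dot\eta|$. A Lipschitz path is tangent to $\partial\mathcal Z$ at almost every time it spends there. This integral is therefore the cost of $\eta$ in (2).

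*Upper bound.* Fix a Lipschitz path $\eta$ and $t<\infty$. Let $N$ be the gradient of the distance to the boundary, multiplied by a smooth cut-off which equals one near $\partial\mathcal Z$ and is supported in a tubular neighbourhood. For small $\tau$, the path
$$\eta^\tau=\eta+t\,(\tau/\rho(\eta))^{1/(2s)}N(\eta)$$
lies in $\mathcal Z$ and has velocity $\dot\eta+o(1)$. The points $\eta^\tau_v$ form a zoom of depth $t$ if $\eta_v\in\partial\mathcal Z$, and of depth $\infty$ otherwise. By (8), the length of $\eta^\tau$ tends to the cost in (2) with $q(t)$ in place of $\kappa$. Restoring the end-points costs $o(1)$. Taking the infimum over $t$ and $\eta$ proves (7).

*From thresholds to ranks.* Put $\tau=|\lambda_p|$ and fix $\delta>0$. The map $\phi_p$ contains every coordinate with $|\lambda_k|\ge(1+\delta)\tau$ and none with $|\lambda_k|<\tau$. Since $\delta$ is arbitrary, Lemma 2(b) gives $p\sim Vr_\tau^d\int\rho^{d/(2s)}$.

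For large $p$, Lemma 4 and the lower bound on $\mathbf G_\tau$ show that $\phi_p$ is an injective $C^1$ immersion of $\mathcal Z$, hence bi-Lipschitz. So $D_p$ is the Riemannian distance of the pulled-back metric, and $D^{(1+\delta)\tau}\le D_p\le D^\tau$. Apply (7) and let $\delta\to0$. ∎

### A.2 Supporting results and proof of Proposition 1

Fix $m>0$ and drop it from $S_m$, $K_m$ and $W_m$. Other symbols introduced in this section are local to it. The first lemma uses the classical cyclic argument for Wiener–Hopf kernels; compare [16].

**Lemma 5.** $Q_m(0)=(2\pi)^{-1}\int_{\mathbb R}(S(k)-1)_+\,dk$.

*Proof.* The moment $\langle K,W^lK\rangle$ is an integral over loops of $l+2$ steps which start at $0$ and otherwise stay positive, with each step weighted by $K$. Without the positivity constraint, the integral is $(2\pi)^{-1}\int S^{l+2}$. Cyclic rotation of the steps preserves both weight and measure. For almost every loop, exactly one rotation starts at the lowest point. Hence
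$$\langle K,W^lK\rangle=\frac1{2\pi(l+2)}\int S^{l+2}.$$
These moments identify the spectral measure of $W$ at $K$ as $(2\pi)^{-1}\lambda\,|\{S>\lambda\}|\,d\lambda$. Integrate $\lambda^{-1}$ over $[1,\infty)$. ∎

From here on, suppose $1<s\le2$. The next lemma gives generalised eigenfunctions of $W$ as a sine plus a completely monotone term. Its method follows Kwaśnicki's work [17] on a different class of symbols.

**Lemma 6.** *For $k>0$, put $r=(k^2+m^2)^{1/2}$ and $A_k=r/(k\sqrt s)$. There are functions*
$$v_k(t)=A_k\sin(kt+\theta_k)+G_k(t),\qquad v_k(0)=1,$$
*with the following properties.*

*(a) $0\le G_k(t)\le\min\{1,4/(ekt)^2\}$.*

*(b) $\theta_{0+}=0$, $0<\theta_k<\pi$, and $0\le\partial_k\theta_k\le sm/r^2$.*

*(c) $\partial_kv_k(t)=-\int_0^t\beta_k(t-x)v_k(x)\,dx$, where $\beta_k(x)\ge2\sin kx$.*

*(d) For all $t\ge0$ and $k_0>0$,*
$$\big\|1_{[S(k_0),\infty)}(W)W^{-1/2}K(\cdot-t)\big\|^2=\frac1\pi\int_0^{k_0}(-kS'(k))\,v_k(t)^2\,dk,$$
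*and this tends to $K(0)$ as $k_0\to\infty$.*

*Proof.* Let $b(x)=(x^s-1)/(x-1)$. Its logarithm is analytic off $(-\infty,0]$. For $s<2$, the imaginary part of the logarithm at $-y+i0$ is $\arg(1+y^se^{i\pi(s-1)})$, which increases from $0$ to $\pi(s-1)$. Cauchy's formula for $x^{-1}\log b(x)$ and integration by parts give
$$\log b(x)=\int\log(1+x/y)\,\varpi(dy).$$
Here $\varpi$ is a positive measure of mass $s-1\le1$, with $\int y^{-1}\varpi(dy)<\infty$. For $s=2$ the same holds with $\varpi=\delta_1$.

Put $a_y=(m^2+r^2/y)^{1/2}$ and
$$\Phi_k(z)=(z+m)\exp\int\log\frac{z+m}{z+a_y}\,\varpi(dy).$$
This is an outer function in the right half-plane, and
$$|\Phi_k(i\xi)|^2=\frac{\xi^2+m^2}{b\big(r^2/(\xi^2+m^2)\big)}=\frac{\xi^2-k^2}{1-S(\xi)/S(k)}.\tag{9}$$

Since $\varpi$ has mass at most one, the exponential factor maps the upper half-plane into itself. It increases from $0$ to $1$ on $(-m,\infty)$. By the Nevanlinna representation [18, Theorem 6.2], it equals $\int\frac{z+m}{z+a}\pi_k(da)$ for a probability measure $\pi_k$ on $(m,\infty)$.

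Define $v_k$ to have Laplace transform $\Phi_k(z)/(z^2+k^2)$. Partial fractions, together with $|\Phi_k(ik)|^2=r^2/s$, give the stated form and $v_k(0)=1$, with
$$\theta_k=\arg\Phi_k(ik),\qquad G_k(t)=\int\frac{(a-m)^2}{a^2+k^2}\,e^{-at}\,\pi_k(da).$$
Since $a^2e^{-at}\le4/(et)^2$, part (a) follows.

For (b), put $\omega=\arctan(k/m)$. Then
$$\theta_k=s\omega-\int\arcsin\frac{\sin\omega}{\sqrt{1+1/y}}\,\varpi(dy).$$
Thus $1\le d\theta/d\omega\le s$, while $d\omega/dk=m/r^2$.

For (c), the logarithmic $k$-derivative of $\Phi_k(z)/(z^2+k^2)$ is minus the Laplace transform of
$$\beta_k(x)=2\sin kx+\int\frac k{ya_y}\,e^{-a_yx}\,\varpi(dy).$$
Integrating the resulting identity in $k$ and using uniqueness of Laplace transforms gives (c).

For (d), let $e_z(x)=e^{-zx}$ for $z>0$. For $\mu\notin[0,S(0)]$, Wiener–Hopf factorisation [19] gives
$$\langle e_z,(1-W/\mu)^{-1}e_{z'}\rangle=\frac1{(z+z')\Psi_\mu(z)\Psi_\mu(z')},\qquad\log\Psi_\mu(z)=\frac1\pi\int_0^\infty\frac{z\log(1-S(\xi)/\mu)}{z^2+\xi^2}\,d\xi .$$
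Let $\mu\to\lambda+i0$, with $\lambda=S(k)$. The logarithm tends to $\log|1-S/\lambda|+i\pi1_{\{\xi<k\}}$. By (9) and Poisson's formula, $\Psi_\mu(z)\to(z+ik)/\Phi_k(z)$, locally uniformly in $k$.

Neither $0$ nor $S(0)$ is an eigenvalue of $W$, because $0<S<S(0)$ almost everywhere. Stone's formula therefore shows that the spectral measure of $W$ at a pair of exponentials $h,h'$ is
$$\frac k{\pi\lambda}\,\langle h,v_k\rangle\langle h',v_k\rangle\,d\lambda.\tag{10}$$
Exponentials span a dense subspace of $L^1\cap L^2$, and $v_k$ is bounded locally uniformly in $k$. So (10) holds on $L^1\cap L^2$. Replacing $h$ by $Wh$ shows that $Wv_k=\lambda v_k$ for almost every $k$, that is, $\langle K(\cdot-t),v_k\rangle=\lambda v_k(t)$. Substitution in (10) gives the formula in (d).

Finally, write $W=B^*B$ with $Bh=(S/2\pi)^{1/2}\hat h$. Then $K(\cdot-t)=B^*\varphi$, where $\varphi=(S/2\pi)^{1/2}e^{-it\xi}$. As $t\ge0$, $\varphi$ lies in the closure of the range of $B$. By polar decomposition, the limit in (d) is $\|\varphi\|^2=K(0)$. ∎

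**Lemma 7.** *If $1<s\le2$, then $Q_m(t)\ge Q_m(0)$ for all $m,t>0$.*

*Proof.* Both sides vanish for $m\ge1$. Otherwise, by Lemma 6(d), it suffices to prove that for every $k_0>0$,
$$J(k_0):=\int_0^{k_0}(-kS')\,(v_k(t)^2-1)\,dk\ge0 .$$
The same lemma gives $J(\infty)=0$.

*The range $k_0\ge\pi/t$.* Put $\tilde G=G_k(t)/A_k$. Using $J(\infty)=0$ and $-kS'=2S/A_k^2$, we obtain
$$J(k_0)=k_0S(k_0)+\int_{k_0}^\infty S\cos(2kt+2\theta_k)\,dk-\int_{k_0}^\infty S\,\big\{4\tilde G\sin(kt+\theta_k)+2\tilde G^2\big\}\,dk .$$
By (a),
$$0\le\tilde G\le\frac{4\sqrt2}{(e\pi)^2}\Big(\frac{k_0}k\Big)^2\le0.08\Big(\frac{k_0}k\Big)^2,$$
so the last integral is at most $k_0S(k_0)/3$.

By (b), $|\partial_k(Se^{2i\theta_k})|\le2sr^{-2s-1}$. Since $r^2\ge k_0^2+m^2+(k-k_0)^2$,
$$\int_{k_0}^\infty2sr^{-2s-1}\,dk\le\frac{\sqrt\pi\,\Gamma(s+1)}{\Gamma(s+1/2)}\,S(k_0)\le\frac83S(k_0).$$
Integration by parts bounds the cosine integral in absolute value by $11S(k_0)/(6t)$. Hence
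$$J(k_0)\ge k_0S(k_0)\Big(1-\frac{11}{6\pi}-\frac13\Big)>0 .$$

*The range $k_0\le\pi/t$.* We first show that $v_k(t)\ge-1$ whenever $kt\le\pi$. This is clear if $A_k\le1$. The set where $A_k>1$ is an initial interval of values of $k$. On it, $A_k\sin\theta_k=1-G_k(0)\le1$, so $\theta_k$ never reaches $\pi/2$. Therefore $\sin(kt+\theta_k)\ge-\sin\theta_k$, and $v_k(t)\ge-1$.

Next suppose that $kt\le\pi$ and $v_k(t)>1$. Since $G_k\le1$, we have $\sin(kt+\theta_k)>0$, and so $kt+\theta_k<\pi$. Both $v_k$ and $\beta_k$ are then nonnegative on $[0,t]$, and (c) gives $\partial_kv_k(t)\le0$. It follows that $\{k\le\pi/t:v_k(t)>1\}$ is an initial interval, possibly empty.

Thus, on $[0,\pi/t]$, $J$ is first nondecreasing and then nonincreasing. It is nonnegative at both ends, and hence throughout. ∎

**Proof of Proposition 1.** By Lemma 5, for every $d$ and $\alpha$,
$$q(0)=\frac{2-\alpha}V\int\xi_1^2\,(|\xi|^{-2s}-1)_+\frac{d\xi}{(2\pi)^d}=(2-\alpha)\Big(\frac1{2-\alpha}-\frac1{d+2}\Big)=\frac{d+\alpha}{d+2}.$$
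If $d+\alpha\le4$, Lemma 7 gives $q(t)\ge q(0)$ for all $t$. ∎

### A.3 Supporting result and proof of Theorem 2

We use [20, Theorem 1.1 and equation (6)], which applies to densities bounded above and below on a bounded connected Lipschitz domain, $d\ge2$. With probability tending to one, $\mathcal Z$ can be partitioned, up to a null set, into cells of $\rho$-mass $1/n$ such that the $i$th cell lies within distance
$$\ell_n=C(\log n)^{3/4}n^{-1/d}$$
of $Z_i$.

Put $e_n=n^{-\alpha/(3d)}$ and $\tau=|\lambda_p|\asymp p^{-(d+\alpha)/d}$. Both $\ell_n^{\alpha/2}$ and $(\log n/n)^{1/2}$ are $o(e_n)$. The growth condition gives $\tau^{-4}e_n=o(\epsilon^2)$.

**Lemma 8.** *Fix $\delta\in(0,1)$ and put $\tau_\pm=(1\pm\delta)\tau$. With probability tending to one, uniformly in $i,j$,*
$$\Delta_{\tau_+}(Z_i,Z_j)-o(\epsilon)\le\|\hat X_i-\hat X_j\|\le\Delta_{\tau_-}(Z_i,Z_j)+o(\epsilon).$$

*Proof.* Regard $\mathbf A$ and $(f(Z_i,Z_j))$ as step kernels on the partition. Let $\hat T$ and $\bar T$ be their operators on $L^2(\rho)$, and let $\hat f_i$ and $\bar f_i$ be their $i$th rows. Put $f_i=f(Z_i,\cdot)$. The point $\hat X_i$ is exactly the rank-$p$ feature map of $\hat T$, evaluated on the $i$th cell.

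Since $\int|\xi|^{\alpha/2}|\sigma|<\infty$, $g$ is Hölder of order $\alpha/2$. Hence $\|\bar T-T\|$ and $\|\bar f_i-f_i\|$ are $O(\ell_n^{\alpha/2})$. The standard bound $\|\mathbf E\|=O_{\mathbb P}(\sqrt n)$ gives $\|\hat T-\bar T\|=O_{\mathbb P}(n^{-1/2})$. Hoeffding's inequality and a union bound give $\max_i\|\bar T(\hat f_i-\bar f_i)\|=O_{\mathbb P}((\log n/n)^{1/2})$. So, with probability tending to one,
$$\|\hat T-T\|\le e_n,\qquad\max_i\|\hat T\hat f_i-Tf_i\|\le e_n .\tag{11}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, zero near $0$ and one outside a compact set. Put $F(\lambda)=\chi(\lambda/\tau)|\lambda|^{-3}$. Then
$$\sum_k\chi(\lambda_k/\tau)|\lambda_k|(u_k(Z_i)-u_k(Z_j))^2=\big\langle T(f_i-f_j),F(T)\,T(f_i-f_j)\big\rangle,$$
and the same identity holds for $\hat T$. Fourier inversion gives
$$\|F(\hat T)-F(T)\|\le\|\hat T-T\|\int|\xi||\hat F(\xi)|\,d\xi=O(\tau^{-4}e_n).$$
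By (11), the smoothed sums for $T$ and $\hat T$ differ by $O(\tau^{-4}e_n)=o(\epsilon^2)$.

By Weyl's inequality, the $p$th singular value of $\hat T$ is $(1+o(1))\tau$. So $\|\hat X_i-\hat X_j\|^2$ lies between two smoothed sums for $\hat T$: one with $\chi$ rising from $0$ to $1$ on $[1+\delta/2,1+\delta]$, and one with $\chi$ rising on $[1-\delta,1-\delta/2]$. The lemma follows. ∎

**Proof of Theorem 2.** We compare graph paths with continuous paths, as in [21]. Work on the event of Lemma 8. All estimates are uniform in the end-points, which we suppress.

Among shortest graph paths, take one with the fewest edges. Any two consecutive edges have total weight above $\epsilon$, since otherwise a single edge could replace them. The path thus has at most $2\hat{\mathbf D}/\epsilon+1$ edges, and errors of $o(\epsilon)$ per edge sum to $o(\hat{\mathbf D}+\epsilon)$. Also, by Lemma 2(c), moving a point of $\mathcal Z$ to its nearest sample point costs $O(\ell_n^{\alpha/2})=o(\epsilon)$ in $\Delta_0$.

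(i) Cut a $D^{\tau_-}$-shortest path into pieces of length $\epsilon/2$, the last possibly shorter, and move the cut points to their nearest sample points. By Lemma 8 this gives a graph path, so
$$\hat{\mathbf D}\le(1+o(1))D^{\tau_-}+\epsilon .$$
Conversely, each edge has $\Delta_{\tau_+}\le2\epsilon=o(r_\tau^{-\alpha/2})$. By Lemmas 4 and 8, the $D^{\tau_+}$-distance between its ends is at most its weight plus $o(\epsilon)$. Hence
$$D^{\tau_+}\le(1+o(1))\hat{\mathbf D}+\epsilon .$$
Apply (7) and Lemma 2(b), and let $\delta\to0$.

(ii) Now $r_\tau^{-\alpha/2}=o(\epsilon)$, so Lemmas 2(a) and 8 give $\|\hat X_i-\hat X_j\|=\Delta_0(Z_i,Z_j)+o(\epsilon)$. Put $h=(\epsilon^2/c_\alpha)^{1/\alpha}$. By Lemma 2(c), every edge has $|Z_i-Z_j|\le(1+o(1))h$. Using $\alpha<2$ and (G), its weight is
$$\epsilon\,(|Z_i-Z_j|/h)^{\alpha/2}+o(\epsilon)\ge(\epsilon/h)\,D_{\mathcal Z}(Z_i,Z_j)-o(\epsilon).$$
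Summing over edges gives $(h/\epsilon)\hat{\mathbf D}\ge D_{\mathcal Z}-o(1)$.

Conversely, cut a shortest path in $\mathcal Z$ into pieces of length $(1-\delta)h$, the last possibly shorter. Since $\ell_n=o(h)$, the sample points nearest to consecutive cut points are joined by edges. Each edge has weight at most $\epsilon$, so
$$(h/\epsilon)\hat{\mathbf D}\le D_{\mathcal Z}/(1-\delta)+h .$$
Letting $\delta\to0$ completes the proof. ∎
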